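# Minkowski Sums and Parallel Bodies of Spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a compact convex set $G\subset\mathbb R^m$, $m\ge2$, we ask for which radii $r\ge0$ the closed $r$-neighborhood of $G$ is a spectrahedron. We determine all sets of radii that arise in this way.

We first show that the set is finite unless $G$ is a ball or a point. More generally, let $B$ be a semialgebraic convex body with analytic, positively curved boundary, whose algebraic boundary is not tangent to the hyperplane at infinity. If $A$ is compact and convex and $A+tB$ is a spectrahedron for infinitely many $t\ge 0$, then $A$ is a point or a homothet of $B$. We then show that every finite set of radii occurs, in every dimension $m\geq 2$. In particular, two smooth spectrahedra can have a spectrahedral sum without being homothetic.

**Key words:** Spectrahedra, Minkowski sums, rigid convexity, hyperbolic polynomials.

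## 1. Introduction and Motivation

A *spectrahedron* is a set $\{x\in\mathbb R^m \mid Q_0+\sum_i x_iQ_i\succeq0\}$, where the $Q_i$ are real symmetric matrices. Their order is the *size* of the representation. Throughout, $m\ge2$, and $D$ is the closed Euclidean unit ball.

DEFINITION 1. For nonempty compact convex sets $A,B\subset\mathbb R^m$, let
$$T(A,B)=\{t\ge0\mid A+tB\text{ is a spectrahedron}\}.$$
The elements of $T(A)=T(A,D)$ are the *spectrahedral radii* of $A$.

Ramana and Goldman [11, Section 3.1] showed that spectrahedra are not closed under Minkowski addition, by adding a disk to a square. Their argument gives $T(\text{square})=\{0\}$, whereas $T(D)=[0,\infty)$. The obstruction they found is an unexposed extreme point, and it disappears when the summands are strictly convex. It is then natural to ask which sets $T(A)$ are possible. For instance, can a spectrahedron other than a ball or a point remain a spectrahedron after being thickened?

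### 1.1. BACKGROUND

Helton and Vinnikov [5] found an algebraic condition, *rigid convexity*, which holds for all full-dimensional spectrahedra and characterizes them in the plane. Facial exposedness extends to rigidly convex sets [9, 12]. Our negative results are proved for this larger class.

Some families of spectrahedra are closed under addition. Polytopes form one. Sanyal and Saunderson [13] showed that the bounded spectral polyhedra form another: these consist of the symmetric matrices whose eigenvalue vector lies in a given permutation-invariant polytope. Such bodies are in general far from smooth.

The Zariski closures of parallel hypersurfaces have been studied under the name of *offsets*, especially with regard to their degrees; see [6] and its references. We know of no earlier work on when they are rigidly convex, and of no earlier example of two smooth, nonhomothetic, bounded spectrahedra with a spectrahedral sum.

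### 1.2. RELATIONS TO HYPERBOLIC EQUATIONS

The boundaries of the sets $A+tB$ are the successive positions of a wave front. We describe all of them by one polynomial, whose roots solve a Hamilton–Jacobi equation, and show that these roots are real.

Several ideas are borrowed. Lemma 2 is a semialgebraic version of Jensen's lemma from the theory of viscosity solutions [3]. The limits in Section 2.2 are modeled on Hörmander's localizations at infinity [4, Section 10.2]. Lemma 3 is a form of Rellich's theorem, treated in much greater generality by Kurdyka and Paunescu [7]. The end of the proof of Theorem 1 adapts the classical characterization of spheres by distance functions with two critical points [1, 10].

### 1.3. NOTATION

A *convex body* is a compact convex set with nonempty interior. Its *algebraic boundary* is the Zariski closure of its boundary. The support function of $A$ is $h_A$. For complex vectors, $u^Tx$ is the bilinear product and $|x|$ the Hermitian norm.

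A real polynomial $p$ is *real zero* (RZ) at $c\in\mathbb R^m$ if $p(c)\ne0$ and, for every real $v$, all zeros of $\lambda\mapsto p(c+\lambda v)$ are real. A convex body is *rigidly convex* if some polynomial vanishes on its boundary and is RZ at each of its interior points.

The *roots* of a polynomial $R(s,w)$ are always its roots in $s$. We call $R$ *monic* if its leading coefficient in $s$ is a nonzero constant. In that case $M_R(w)$ denotes the largest imaginary part of a root. It is a continuous semialgebraic function of $w$.

DEFINITION 2. A semialgebraic convex body $B$ is *admissible* if its boundary is real analytic with positive Gaussian curvature, and
$$F(h_B(u),u)=0\qquad\text{for all }u$$
for some real homogeneous polynomial $F$ with $F(1,0)\ne0$.

The equation of the dual variety of the algebraic boundary vanishes at $(h_B(u),u)$. So the last condition says that the hyperplane at infinity is not on the dual variety, and this is what we mean by "not tangent". It can be achieved by an arbitrarily small projective transformation. It is automatic for the polar of $\{x\mid I-\sum x_iQ_i\succeq0\}$, with $F(\tau,u)=\det(\tau I-\sum u_iQ_i)$. The ball is admissible, with $F=\tau^2-u^Tu$.

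### 1.4. PRELIMINARIES

We rely on the following facts.

- A spectrahedral convex body is rigidly convex. Indeed, by [11, Corollary 5] its matrix map can be chosen positive definite exactly on the interior, and one takes the determinant.
- All faces of a rigidly convex body are exposed [9, Corollary 2.5].
- If $p\in\mathbb R[x_1,x_2]$ has degree $d$ and is RZ at $0$, then the closure of the component of $0$ in $\{p\neq0\}$ is $\{x\mid I+x_1Q_1+x_2Q_2\succeq0\}$ for real symmetric matrices of order $d$ [5].
- A convex body $K$ is strictly convex iff $h_K$ is $C^1$ away from $0$. Then $\nabla h_K(u)$ is the boundary point with outer normal $u$. If $B$ is admissible, $h_B$ is analytic away from $0$, with Hessian of rank $m-1$. See [14].
- (Hurwitz) A nonzero limit of polynomials of bounded degree without zeros in an open subset of $\mathbb C^k$ has no zeros there.
- A complex symmetric matrix $S$ with definite imaginary part is nonsingular, since $Sv=0$ implies $\bar v^T(\operatorname{Im}S)v=0$.

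Standard results of semialgebraic geometry (dimension theory, Sard's theorem, curve selection, Puiseux expansions) are used as in [2].

### 1.5. BRIEF SUMMARY OF THE MAIN RESULTS

Section 2 proves that, for admissible $B$, the set $T(A,B)$ is finite unless $A=\lambda B+v$ with $\lambda\ge0$ (Theorem 1). Nothing is assumed about $A$ beyond compactness and convexity.

Section 3 constructs, for each finite $T\subset[0,\infty)$, a body $G$ with analytic, positively curved boundary and $T(G)=T$ (Theorem 2). Together these results show that the sets of spectrahedral radii are exactly $[0,\infty)$ and its finite subsets (Corollary 1).

## 2. Finiteness

Throughout this section, $B$ is admissible, $A$ is nonempty, compact and convex, and $A+tB$ is rigidly convex for infinitely many $t\geq 0$.

### 2.1. ONE POLYNOMIAL FOR ALL THE SUMS

LEMMA 1. *For every $t>0$, the body $A+tB$ is strictly convex with $C^1$ boundary. After a translation of $A$, there are $t_0,\delta_0,L>0$ and a real, squarefree, homogeneous polynomial $P(s,t,x)$ such that $K=A+t_0B$ has $0$ in its interior, and:*

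1. *$P(s,t,s\nabla h_K(u)+t\nabla h_B(u))=0$ for all real $s,t$ and all real $u\ne0$;*
2. *$F(-\partial_tP,\nabla_xP)=0$ at every complex zero of $P$;*
3. *$P(1,0,\cdot)$ has no zero in the interior of $K$;*
4. *$P(s,\delta s,x)\ne0$ whenever $\delta\in[-\delta_0,\delta_0]$ and $\operatorname{Im}s>L|\operatorname{Im}x|$.*

*Proof.* For $t>0$, the body $A+tB$ has a unique supporting hyperplane at each boundary point, because $B$ does. So an extreme point of a proper face of positive dimension would be unexposed. Hence $A+tB$ is strictly convex when it is rigidly convex. It follows that $h_A=h_{A+tB}-th_B$ is semialgebraic and $C^1$ away from $0$. This gives the first assertion.

Let $U_1,\dots,U_l$ be the components of a dense open semialgebraic subset of $\mathbb R^m\setminus\{0\}$ on which $h_A$ is analytic. The Zariski closure $W_i$ of $(\nabla h_A,\nabla h_B)(U_i)$ is irreducible. So is the closure $H_i$ of
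$$\{(s,t,sz+tz')\mid s,t\in\mathbb C,\ (z,z')\in W_i\}.$$
The Hessian of $sh_A+th_B$ has rank $m-1$ for $s,t>0$, so $H_i$ is a hypersurface in $\mathbb C^{m+2}$. Let $P_0$ be the real, squarefree, homogeneous equation of $\bigcup H_i$.

By continuity, $P_0$ vanishes at all points $(s,t,s\nabla h_A(u)+t\nabla h_B(u))$. The vector $(-h_A(u),-h_B(u),u)$ is orthogonal to the partial derivatives of this parametrization. Hence $\nabla P_0$ is a multiple of it when $s,t>0$ and $u\in U_i$. These points are Zariski dense in $H_i$, so $P_0$ has property 2.

The points $(1,t,z+tz')$ form a dense constructible subset of the irreducible $m$-dimensional variety $H_i\cap\{s=1\}$. Its complement has dimension at most $m-1$, and so meets all but finitely many slices $t=\text{const}$ in dimension at most $m-2$. The slices themselves have pure dimension $m-1$. Therefore, for all but finitely many $t>0$, the zeros of $P_0(1,t,\cdot)$ lie on the algebraic boundary of $A+tB$.

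Consequently, there are infinitely many $t>0$ for which $P_0(1,t,\cdot)$ is RZ at every interior point of $A+tB$. These $t$ form a semialgebraic set, which thus contains an interval $[t_0-\delta_0,t_0+\delta_0]$. After translating $A$ and decreasing $\delta_0$, the corresponding bodies all contain a ball $L^{-1}D$.

Put $P(s,t,x)=P_0(s,t_0s+t,x)$. Properties 1–3 follow. For property 4, let $c=\operatorname{Im}x/\operatorname{Im}s$. Then $|c|<L^{-1}$ and $x-sc$ is real. So $x/s=c+(x-sc)/s$ is either $c$ or a nonreal point of a real line through $c$. Hence $P(1,\delta,x/s)\ne0$. □

### 2.2. REALITY OF THE ROOTS

The next lemma allows us to apply the maximum principle at simple roots only.

LEMMA 2. *Let $R(s,w)$, $w\in\mathbb R^k$, be monic with complex coefficients and nonzero discriminant. Let $X$ be compact and semialgebraic, and let $\varphi$ be smooth and semialgebraic near $X$. Suppose that $\max_X(M_R-\varphi)$ is not attained on $\partial X$. Then there are arbitrarily small $\eta\in\mathbb R^k$ with the following property: at some interior point $w_0$ of $X$, a simple root $s(w)$ has $\operatorname{Im}s(w_0)=M_R(w_0)$, and $\operatorname{Im}s(w)-\varphi(w)-\eta^Tw$ has a local maximum.*

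*Proof.* For $\eta$ in a small ball, every maximizer $w_0$ of $M_R-\varphi-\eta^Tw$ on $X$ is an interior point. The pairs $(w_0,\eta)$ form a semialgebraic set of dimension at least $k$.

Choose a root $s_0$ at $w_0$ with $\operatorname{Im}s_0=M_R(w_0)$. For $w$ near $w_0$, let $\sigma(w)$ be the mean of the roots near $s_0$. Then $\sigma$ is analytic and $\operatorname{Im}\sigma\le M_R$, with equality at $w_0$. So $\operatorname{Im}\sigma-\varphi-\eta^Tw$ has a local maximum at $w_0$, and $\eta=\nabla(\operatorname{Im}\sigma-\varphi)(w_0)$.

Thus $w_0$ determines $\eta$, and the points $w_0$ fill a set of dimension $k$. At one of them the discriminant is nonzero, and there $\sigma$ is a simple root. □

PROPOSITION 1. *For real $t$ and $x$, all roots of $P(s,t,x)$ are real.*

*Proof.* Since $F(1,0)\ne0$, there is $C>0$ such that $F(\tau,\xi)=0$ implies $|\tau|\le C|\xi|$.

*Step 1: a growth bound.* For $|\delta|\le\delta_0$, put $P_\delta(s,t,x)=P(s,\delta s+t,x)$; from here on the subscript refers to $\delta$. We claim that every complex zero of $P_\delta$ satisfies
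$$\operatorname{Im}s\le L|\operatorname{Im}x|+CL|t|.\tag{1}$$
By property 4, $P_\delta(i,0,0)\neq0$. So $P_\delta$ is monic, and its roots are $O(|t|+|x|)$. By property 2, its simple roots $s(t,x)$ satisfy
$$F(-\partial_ts,\nabla_xs)=0.\tag{2}$$
Fix $\omega\in\mathbb C$ with $|\omega|=1$, and put $t=r\omega$ with $r\ge0$. Regard $(r,\operatorname{Re}x,\operatorname{Im}x)$ as real variables, and write $\nabla'$ for the gradient in the last two. By (2) and the Cauchy–Riemann equations,
$$|\partial_r\operatorname{Im}s|\le C|\nabla'\operatorname{Im}s|.$$
On the other hand, for $\varepsilon>0$ the function
$$\varphi=L\sqrt{|\operatorname{Im}x|^2+\varepsilon^2}+CLr+\varepsilon\Big((C+1)r+\sqrt{1+|x|^2}\Big)^2$$
satisfies $\partial_r\varphi\ge C|\nabla'\varphi|+2\varepsilon$.

The difference $M_{P_\delta}-\varphi$ is negative at $r=0$ by property 4, and tends to $-\infty$ at infinity. If it were positive somewhere, Lemma 2 on a large half-ball would give a simple root at which the gradients of $\operatorname{Im}s$ and $\varphi$ are arbitrarily close. This is impossible. Letting $\varepsilon\to0$ proves (1).

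*Step 2: nonreal roots are bounded.* At $t=0$ the proposition follows from property 4 and conjugation. By homogeneity it remains to treat $t=1$.

Let $P(s,1,x)=0$ with $x$ real, $\operatorname{Im}s>0$ and $|s|\ge1/\delta_0$. Take $\delta=\operatorname{Re}(1/s)$ and $t=1-\delta s$. Then $P_\delta(s,t,x)=0$ and $|t|=\operatorname{Im}s/|s|$, so (1) gives $|s|\le CL$.

Put $\rho=\max(1/\delta_0,CL)$ and $\mu=\sup_{x\in\mathbb R^m}M_P(1,x)\le\rho$. For $t>0$ and real $x$, every nonreal root satisfies
$$|s|\le\rho t,\qquad|\operatorname{Im}s|\le\mu t.\tag{3}$$
Assume, for a contradiction, that $\mu>0$.

*Step 3: limits of $P$.* Let $\mathcal R$ be the set of nonzero limits of polynomials
$$cP(\lambda s,\lambda t,\lambda x+v),\qquad c\in\mathbb R,\ \lambda>0,\ v\in\mathbb R^m.$$
It is closed under the same substitutions and under nonzero limits. The substitutions preserve (1), (2) and (3). We check that these properties pass to each $R\in\mathcal R$.

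By Hurwitz's theorem, the zeros of $R$ and of its leading form satisfy (1). In particular the leading form is nonzero at $(i,0,0)$, so $R$ is monic. Each root of $R$ is a limit of roots of the approximating polynomials, so (3) holds.

For (2), pass to a subsequence along which the normalized discriminants of the approximants converge to a nonzero polynomial. Take a small complex ball in $(t,x)$ whose closure avoids the zeros of this polynomial and of the discriminant of the squarefree part of $R$. On this ball the roots of the approximants are eventually holomorphic. By Rouché's theorem each root of $R$ is a uniform limit of such roots, so the gradients converge. Thus (2) holds for the simple roots of the squarefree part of $R$. Lemma 2 will be applied to this squarefree part.

*Step 4: an extremal limit.* Call $R\in\mathcal R$ *extremal* if $M_R(t,x)=\mu t$ for some $t>0$ and real $x$. If $M_P(1,v_k)\to\mu$, then by (3) any limit of the normalized polynomials $P(s,t,x+v_k)$ is extremal.

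Choose an extremal $R$ for which the subspace
$$\Lambda=\{v\in\mathbb R^m\mid v^T\nabla_xR\equiv0\}$$
has maximal dimension. From now on restrict $x$ to $\Lambda^\perp$, and put
$$\Sigma=\{(t,x)\in(0,\infty)\times\Lambda^\perp\mid M_R(t,x)=\mu t\}.$$

Suppose that $\Sigma$ is compact. Apply Lemma 2 on a neighborhood of $\Sigma$, with $\varphi=\mu t-\varepsilon(t^2+|x|^2)$ and $\varepsilon$ small. We obtain a root whose Hessian in $(t,x)$ has negative definite imaginary part, and hence is nonsingular. Its gradient then fills an open subset of the complexification of $\mathbb R\times\Lambda^\perp$. This contradicts (2), because $F(1,0)\ne0$.

So $\Sigma$ contains a semialgebraic curve $(\lambda(\varepsilon),v(\varepsilon))$ which leaves every compact subset of $(0,\infty)\times\Lambda^\perp$ as $\varepsilon\downarrow0$. Expand in Puiseux series:
$$R_\varepsilon:=R(\lambda s,\lambda t,\lambda x+v)=\varepsilon^\kappa(\tilde R+o(1)),\qquad\tilde R\ne0.$$
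By (3), $\tilde R$ is extremal, and it is invariant under $\Lambda$. Differentiation gives
$$\varepsilon\,\partial_\varepsilon R_\varepsilon=\frac{\varepsilon\lambda'}{\lambda}\,\big(s\partial_s+t\partial_t+x^T\nabla_x\big)R_\varepsilon+\Big(\frac{\varepsilon v'}{\lambda}\Big)^T\nabla_xR_\varepsilon.\tag{4}$$
Here $\varepsilon\lambda'/\lambda$ tends to the leading exponent $e$ of $\lambda$. If $\varepsilon v'/\lambda$ were unbounded, the dominant term of (4) would make $\tilde R$ invariant in a nonzero direction of $\Lambda^\perp$, contrary to maximality. So $\varepsilon v'/\lambda$ has a limit $v_0$.

It follows that $e\ne0$. Otherwise $\lambda$ has a finite positive limit, and then $v$ and $\varepsilon v'$ are unbounded. In particular, no such curve lies in $\{t=1\}$, so $\Sigma\cap\{t=1\}$ is compact.

The limit of (4) is Euler's identity for $\tilde R(s,t,x-v_0/e)$, which is therefore homogeneous. Replace $R$ by this polynomial. It is extremal with the same $\Lambda$, so its set $\Sigma\cap\{t=1\}$ is again compact. By homogeneity that set is nonempty.

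*Step 5: conclusion.* If $\Lambda^\perp=\{0\}$, then (2) gives $\partial_ts=0$, and so $s=0$ by homogeneity. This contradicts extremality.

Otherwise apply Lemma 2 at $t=1$, with $\varphi=-\varepsilon|x|^2$, on a neighborhood of $\Sigma\cap\{t=1\}$ where $M_R>0$. We obtain a nonreal root $s$ with nonsingular Hessian in $x$. So $\xi=\nabla_xs$ serves as a local complex coordinate. By Euler's identity, the Legendre transform $\sigma(\xi)=x^T\xi-s$ equals $-\partial_ts$. Hence $F(\sigma(\xi),\xi)=0$, which forces $\sigma$ to be homogeneous of degree one. Since $\nabla\sigma=x$, we get $s=\xi^T\nabla\sigma-\sigma=0$, a contradiction. □

### 2.3. COUNTING NORMALS

LEMMA 3. *Let $R(s,w)$ be real and monic, with only real roots for $w\in\mathbb R^k$. There is an algebraic set of dimension at most $k-2$, a cone if $R$ is homogeneous, outside which the roots are locally given by real analytic functions. In suitable local analytic coordinates, two distinct such functions can agree only on $\{w_k=0\}$.*

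*Proof.* We may assume that $R$ is squarefree. Remove the singular points of its reduced discriminant. Near a remaining zero of the discriminant, choose real coordinates $(w',w_k)$ in which its zero set is $\{w_k=0\}$. The roots are convergent series $\sum_ja_j(w')w_k^{j/N}$, and every determination of $w_k^{1/N}$ gives a root. As $w_k$ may have either sign, $a_j(w')\zeta^j$ is real for real $w'$ and all $\zeta$ with $\zeta^{2N}=1$. Hence $a_j=0$ unless $N$ divides $j$. □

THEOREM 1. *Let $B\subset\mathbb R^m$ be admissible, and let $A$ be nonempty, compact and convex. If $A+tB$ is a spectrahedron, or just rigidly convex, for infinitely many $t\ge0$, then $A=\lambda B+v$ for some $\lambda\ge0$ and $v\in\mathbb R^m$.*

*Proof.* Take $K$ and $P$ from Lemma 1. For $y\in\partial K$, let $\nu(y)$ be the outer unit normal and put $b(y)=\nabla h_B(\nu(y))\in\partial B$. Consider the proper continuous semialgebraic map
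$$\Psi:\partial K\times\mathbb R\to\mathbb R^m,\qquad\Psi(y,s)=sy+b(y).$$
By property 1, $P(s,1,\Psi(y,s))=0$.

*Step 1: regularity.* The gauge of $K$ is $C^1$ away from $0$. By properties 1 and 3 it is the largest root of $P(s,0,x)$. Outside the cone given by Lemma 3, it locally equals an analytic root $s^+$ for $w_m\ge0$ and an analytic root $s^-$ for $w_m\le0$.

The difference $s^+-s^-$ vanishes to second order on $\{w_m=0\}$, and $w_m(s^+-s^-)\ge0$. So it vanishes to third order, and the gauge is $C^2$ there. Thus $\nu$ and $b$ are $C^1$ outside a closed semialgebraic set $Y\subset\partial K$ of dimension at most $m-3$ (empty if $m=2$).

For $y\notin Y$, the differential $db$ maps $\nu^\perp$ to itself, and
$$\det d\Psi=\pm(\nu^Ty)\det(sI+db).$$
For each such $y$, this vanishes for only finitely many $s$.

*Step 2: $\Psi$ is a covering outside codimension two.* Let $Z$ be the closure of the union of $\Psi(Y\times\mathbb R)$, the critical values of $b:\partial K\setminus Y\to\partial B$, and the exceptional set of Lemma 3 for $P(s,1,x)$. That lemma applies by Proposition 1. Then $\dim Z\le m-2$.

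Let $x_0=\Psi(y_0,s_0)\notin Z$. We claim that $d\Psi(y_0,s_0)$ is invertible. If $s_0=0$, this holds because $db$ is invertible at $y_0$.

Suppose $s_0\ne0$, and let $s_1,s_2,\dots$ be the analytic roots of $P(s,1,x)$ near $x_0$. At points $(y_0,s)$ with $s\neq s_0$ close to $s_0$, the map $\Psi$ has a local $C^1$ inverse $x\mapsto(y(x),s(x))$. On a dense open set, $s(x)$ locally coincides with some $s_j$. Differentiating $x=sy+b(y)$ and pairing with $\nu$ gives $\nabla s_j=\nu/(\nu^Ty)$. So $|\nabla s_j|$ is bounded below, and
$$y(x)=\frac{x-\nabla h_B(\nabla s_j(x))}{s_j(x)}.$$
The derivatives of these local inverses are therefore bounded uniformly as $s\to s_0$, which proves the claim.

Hence $\Psi$ is a covering map over the connected set $\mathbb R^m\setminus Z$.

*Step 3: there are at most two sheets.* For $s>0$, the map $\Psi(\cdot,s)$ parametrizes the boundary of $sK+B$ bijectively. For $s<-1/t_0$, the map $-\Psi(\cdot,s)$ does the same for $|s|A+(|s|t_0-1)B$. The respective support functions $|s|h_K\pm h_B$ increase strictly with $|s|$. So $\Psi$ is injective on each of the two ranges, and it is bounded on the remaining one. Thus distant points, and hence all points outside $Z$, have at most two preimages.

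*Step 4: conclusion.* On the unit sphere, define
$$f_x(u)=\frac{u^Tx-h_B(u)}{h_K(u)}.$$
If $u$ is an extremum of $f_x$ with value $s$, then $x=\Psi(\nabla h_K(u),s)$.

Suppose that no $f_x$ is constant. Then the preimages of each $x\notin Z$ come from the maximum and the minimum of $f_x$. Let $S_+$ and $S_-$ be the sets of $(y,s)$ for which $\nu(y)$ maximizes, respectively minimizes, $f_{\Psi(y,s)}$. They are closed, disjoint and nonempty. Their union contains $\Psi^{-1}(\mathbb R^m\setminus Z)$, which is dense by Step 1. This contradicts the connectedness of $\partial K\times\mathbb R$.

So $h_B(u)=u^Tx-sh_K(u)$ for some $x$ and $s$. Here $s\ne0$, since $B$ is not a point. Hence $h_A=h_K-t_0h_B$ has the form $\lambda h_B(u)+u^Tv$, and comparing widths gives $\lambda\ge0$. □

The condition $F(1,0)\ne0$ was used only in Proposition 1. We have not been able to remove it.

CONJECTURE 1. *Theorem 1 holds for every semialgebraic convex body $B$ with analytic, positively curved boundary.*

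## 3. Bodies with Prescribed Radii

We now construct a family of parallel plane curves, parametrized by a torus. Each has a convex inner oval and an outer branch that winds around it several times. For most radii the degree of the curve is too high for rigid convexity. At the prescribed radii, some poles of the parametrization cancel.

### 3.1. AN INTERPOLATION LEMMA

Let $n\ge2$, and let $c_1,\dots,c_{n-1}$ be distinct positive parameters. Define $c_n<-1$ and distinct positive numbers $q_1,\dots,q_n$ by
$$\sum_{j=1}^n(1+c_j)=\frac12,\qquad q_j=\frac{c_j}{1+c_j}.$$
For small real $a$, put $b=a^{2n-1}(q_1\cdots q_n)^2$, $\tau=(ab)^2$, and
$$\Theta_j(v)=(v-q_j)\,\frac{\prod_{k\ge1}(1-\tau^kv/q_j)(1-\tau^kq_j/v)}{\prod_{k\ge0}(1-\tau^ka^2q_jv)\big(1-\tau^kb^2/(q_jv)\big)}.$$
Up to normalization, these are the classical analogues of Blaschke factors for an annulus. For real $\alpha_1,\dots,\alpha_n$, define
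$$E_j=\frac{v\Theta_j'}{\Theta_j},\qquad\Omega=\sum_jE_j-\frac12,\qquad h=\sum_j\alpha_jE_j,\qquad g=h+\frac{vh'}{\Omega}.$$
The poles of the two terms of $g$ cancel at each $q_j$. On compact subsets of $\mathbb C\setminus\{0\}$, the $\Theta_j$ depend analytically on the parameters, including at $a=0$, where $\Theta_j=v-q_j$.

LEMMA 4. *Let $\gamma_1,\dots,\gamma_{n-1}$ be distinct positive numbers. One can choose $c_j$ and $\alpha_j$ continuously in small $a$, with $c_j=\gamma_j$ at $a=0$ for $j<n$, and with $\sum\alpha_j=1$, so that:*

1. *$\Omega$ has simple nonzero real zeros $p_0,\dots,p_{n-1}$, continuous in $a$;*
2. *$g$ has a simple pole at $p_0$ and is regular at $p_1,\dots,p_{n-1}$;*
3. *$g(q_j)=-\gamma_j$ for $j<n$, and $g(q_n)>0$.*

*Proof.* First let $a=0$, so that $E_j=v/(v-q_j)$. Then $\Omega$ has degree $n$. It has a zero between any two consecutive poles. It also has a negative zero, since $\Omega(0)<0<\Omega(\infty)$. So its zeros are simple and real. One of them is $p_0=1$, because $E_j(1)=1+c_j$.

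Consider the linear system
$$\sum_j\alpha_j=1,\qquad h'(p_i)=0\quad(1\le i<n).\tag{5}$$
The last $n-1$ equations make $g$ a rational function with at most one simple pole, at $1$. Since $g(0)=0$ and $g(\infty)=\sum\alpha_j$, they imply
$$g=\Big(\sum_j\alpha_j\Big)\frac v{v-1}.$$
If $\sum\alpha_j=0$, then $vh'=-\Omega h$. A nonzero $h$ would then vanish to order $1/2$ at $0$, which is absurd. So (5) is nonsingular. Its solution has $g=v/(v-1)$, and therefore $g(q_j)=-c_j$ for all $j$.

The zeros $p_i$ and the solution of (5) continue analytically to small $a$, and assertion 2 persists. The map
$$(c_j)_{j<n}\mapsto(-g(q_j))_{j<n}$$
depends analytically on $a$ and is the identity at $a=0$. The implicit function theorem gives assertion 3, since $-c_n>0$. □

EXAMPLE. For $n=2$, $\gamma_1=1$ and $a=0$, one finds $q_1=1/2$, $q_2=5/3$, $p_1=-5/18$ and
$$h=\frac{v(v+5/6)}{(v-1/2)(v-5/3)}.$$

### 3.2. A FAMILY OF PARALLEL CURVES

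Take the data of Lemma 4 with $a>0$ small, and consider the annulus $b\le|v|\le1/a$. The only zero or pole of $\Theta_j$ in it is $q_j$.

On the outer circle $\bar v=1/(a^2v)$, and on the inner circle $\bar v=b^2/v$. Conjugating the factors of the denominator shows that $|\Theta_j|=1/a$ on the outer circle and $|\Theta_j|=q_j$ on the inner one. Hence $E_j$, $\Omega$ and $h$ are real on both circles.

Uniformly for $b/2\le|v|\le2/a$, we have $E_j=v/(v-q_j)+O(a)$. Thus
$$\begin{aligned}h&=O(a),&\Omega&=-\tfrac12+O(a)&&\text{on the inner circle},\\h&=1+O(a),&\Omega&=n-\tfrac12+O(a)&&\text{on the outer circle}.\end{aligned}\tag{6}$$
By Cauchy's estimates, the first two angular derivatives of $h$ and $\Omega$ are $O(a)$. The argument principle shows that the $p_i$ are the only zeros of $\Omega$ in the annulus. So $p_0$ is the only pole of $g$ there.

Now put $v=w^2$, and let $\mathcal A$ be the annulus $b\le|w|^2\le1/a$. Define
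$$\beta(w)=a^{\,n-1/2}\,w^{-1}\prod_{j=1}^n\Theta_j(w^2).$$
This function is holomorphic on $\mathcal A$, with simple zeros at $\pm\sqrt{q_j}$. The choice of $b$ gives $|\beta|=1$ on both boundary circles, and hence $|\beta|<1$ inside. Also
$$\frac{d\beta}{\beta}=\Omega\,\frac{dv}{v},\qquad g=h+\beta\frac{dh}{d\beta}.$$

Write $\beta=e^{i\phi}$ on $\partial\mathcal A$. By (6), $\beta$ maps the inner circle diffeomorphically onto the unit circle. On the inner circle, $h$ thus becomes an analytic $2\pi$-periodic function $k(\phi)$, with $k,k',k''=O(a)$. It is even, since $h$ and $\beta$ commute with conjugation.

Fix $a$ small. Then for every $c\ge1$, the function $c+k$ is the support function of a plane convex body $K_c$ with analytic, positively curved boundary and with $0$ in its interior. This body is symmetric about the first axis, and $K_{1+r}=K_1+rD$.

LEMMA 5. *Let $c\ge1$. If $c$ is one of the $\gamma_j$, then $K_c$ is a spectrahedron of size at most $4n$. Otherwise $K_c$ is not rigidly convex.*

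*Proof.* Define meromorphic functions on $\mathcal A$ by
$$z=\beta\,(2h+c-g),\qquad z^*=\frac{g+c}{\beta},\qquad W=\frac z{z^*},$$
and define $x=(x_1,x_2)$ by $z=x_1+ix_2$, $z^*=x_1-ix_2$. The only poles of $z$ lie over $v=p_0$. They are simple, and $z^*$ also has simple poles there. Differentiating with respect to $\beta$ gives
$$dz=-\beta^2\,dz^*.\tag{7}$$

On $\partial\mathcal A$ we have $z=e^{i\phi}(c+h+i\,dh/d\phi)$ and $z^*=\bar z$, so $x$ is real there. The inner circle traces $\partial K_c$. By (6), $|z|=c+O(a)$ on the inner circle and $|z|=c+1+O(a)$ on the outer one, uniformly in $c$. So the image of the outer circle lies outside $K_c$.

By Schwarz reflection, $x$ extends meromorphically to the double of $\mathcal A$, a compact Riemann surface of genus one. Its image is an irreducible real algebraic curve $X_c$, which is the algebraic boundary of $K_c$. Every point of $X_c$ in $\mathbb C^2$ is a value of $x$ on $\mathcal A$ or the conjugate of such a value. Observe also that a point of $\mathbb C^2$ lies on a complexified real line through $0$ iff $|z|=|z^*|$.

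On both boundary circles, $\operatorname{Re}(g+c)=h+c>0$. Since $g$ has one simple pole in the $v$-annulus, $g+c$ has exactly one zero $v_c$ there, and it is simple.

*Suppose $c=\gamma_j$.* Then $v_c=q_j$, so the zeros of $g+c$ on $\mathcal A$ cancel against zeros of $\beta$. Thus $z^*$ has no zeros, $0\notin X_c$, and $W$ is holomorphic on $\mathcal A$. We have $|W|=1$ on the boundary and $W=0$ at $\pm\sqrt{q_n}$. Hence $|W|<1$ inside.

Therefore every point of $X_c$ on a real line through $0$ comes from $\partial\mathcal A$, and is real. So the equation of $X_c$ is RZ at $0$, and the component of $0$ in $\mathbb R^2\setminus X_c$ is the interior of $K_c$.

The map $x$ has $2n$ simple poles on $\mathcal A$: two over $p_0$, and $2n-2$ at the remaining zeros of $\beta$. So it has $4n$ poles on the double, and $\deg X_c\le4n$. The theorem of Helton and Vinnikov completes this case.

*Suppose $c$ is none of the $\gamma_j$.* Then $v_c$ is none of the $q_j$, so $z^*$ vanishes at an interior point where $z$ is finite. Assume that $K_c$ is rigidly convex. Then $0\notin X_c$, so $W$ has a pole at that point. As $W$ also has zeros, $|W|=1$ along an analytic arc in the interior of $\mathcal A$.

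By rigid convexity $x$ is real along this arc, so $|dz|=|dz^*|$ there. Now (7) gives $|\beta|=1$ at an interior point, a contradiction. □

THEOREM 2. *Let $m\ge2$, and let $T\subset[0,\infty)$ be finite. There is a convex body $G\subset\mathbb R^m$ with analytic, positively curved boundary such that $G+rD$ is a spectrahedron of size at most $4m(|T|+1)$ for $r\in T$, and is not rigidly convex for any other $r\ge0$.*

*Proof.* Let the $\gamma_j$ be the numbers $1+r$ with $r\in T$, so that $n=|T|+1$. If $T$ is empty, take $n=2$ and $\gamma_1=1/2$. Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{m-1}$, and put
$$G_c=\{x\mid(x_1,|x'|)\in K_c\},\qquad G=G_1.$$
The support function of $G_c$ is $h_{K_c}(u_1,|u'|)$, so $G+rD=G_{1+r}$. It is analytic away from $0$, because $h_{K_c}$ is even in its second variable. The principal radii of curvature are those of $\partial K_c$ and, for $m>2$, the distances along its normals to the axis. They are finite and positive.

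If $G_c$ is rigidly convex, so is its plane section $K_c$. Conversely, suppose that $K_c=\{x\mid Q(x)\succeq0\}$ with $Q(x)=I+x_1Q_1+x_2Q_2$. The matrix
$$I_m\otimes(I+x_1Q_1)+\begin{bmatrix}0&x'^T\\x'&0\end{bmatrix}\otimes Q_2$$
is orthogonally similar to the direct sum of $Q(x_1,|x'|)$, $Q(x_1,-|x'|)$ and $m-2$ copies of $Q(x_1,0)$. By the symmetry and convexity of $K_c$, it is positive semidefinite exactly on $G_c$. The theorem now follows from Lemma 5. □

Combining Theorems 1 and 2 answers the question of the introduction.

COROLLARY 1. *Let $m\ge2$. A set $T\subset[0,\infty)$ is the set of spectrahedral radii of a nonempty compact convex subset of $\mathbb R^m$ iff $T$ is finite or $T=[0,\infty)$. The second case occurs exactly for balls and points.*

### 3.3. COMPARISONS WITH POLYHEDRA

For compact convex sets $A$ and $B$, the following statements are familiar.

1. If $A+tB$ is a polytope for one $t>0$, it is a polytope for all $t>0$.
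2. If $B$ and $A+B$ are polytopes, so is $A$.
3. If $A$ and $B$ are polytopes, so is $(1-\lambda)A+\lambda B$ for $0<\lambda<1$.

All three fail for spectrahedra, even among bodies with analytic, positively curved boundary. Theorem 2 with $T=\{1\}$ refutes the first two. With $T=\{0,1\}$, it gives nonhomothetic spectrahedra $G$ and $D$ whose sum is a spectrahedron. Yet none of the bodies
$$(1-\lambda)G+\lambda(G+D)=G+\lambda D,\qquad0<\lambda<1,$$
is a spectrahedron. These bodies are linear images of the spectrahedron $G\times D$ (for such images, see [8]), and all their faces are exposed. So the criterion that rules out the rounded square cannot tell them apart from $G$ and $G+D$.
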